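\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\LPR}{\mathit{LPR}^*}

\begin{document}

\title{Truthful Trading among IaaS Clouds:\\ A Sorting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IaaS clouds can lower their costs by trading idle virtual machines (VMs). The main theorem of Zhao, Wu and Li asserts a polynomial-time double auction for one time slot of this market that is truthful in expectation, individually rational and $\frac{1}{1-\delta}$-approximate. We give a short, self-contained proof that such an auction exists, with their $\delta$ and under their assumptions: job sizes and capacities are public, and queues stay within the job-drop threshold. Our auction holds back a few VMs in each cloud, sorts the bids, and draws one random number. It needs no LP solver, duality, separation oracle or ellipsoid method. A change of mechanism is necessary: we show by examples that the original algorithm can be undefined, and can be manipulated when it is defined.
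\end{abstract}

\section{Introduction}

The cost of running a VM differs between clouds and changes from hour to hour. A federation of clouds therefore gains from sending jobs to the members that are currently cheap. Two obstacles stand in the way: (i) costs and job values are private, and (ii) a job needs all its VMs in one cloud, which turns market clearing into a multiple knapsack problem.

Zhao, Wu and Li \cite{ZWL} address both with a randomized double auction, run once per time slot. Their main result \cite[Theorem 6]{ZWL} states that it is truthful in expectation, individually rational, and $\frac{1}{1-\delta}$-approximate for the winner determination problem (WDP). Here $\delta=C/(V\cdot\LPR)$, where $\LPR$ is the optimum of the LP relaxation of the WDP and $C/V$ is an explicit constant. Their argument first bounds the error of a greedy scheduler by a case analysis and transfers the bound to the WDP. It then uses the scheduler as a separation oracle in the ellipsoid method, in order to write $1-\delta$ times an LP optimum as a lottery over integral allocations.

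We replace this chain by two short lemmas. Let $g$ be the largest job size, and hold back $g-1$ VMs in each cloud. Lay the jobs along a line from the highest bid per VM to the lowest, and lay the remaining VMs along the same line from the cheapest to the dearest. Each job goes to the cloud that lies under a random point of its interval, if that trade is profitable. When all jobs use the same relative point, the VMs held back absorb any overflow (Lemma 1). The expected allocation is exactly optimal for the reduced capacities, and the reduction costs at most $C/V$ (Lemma 2). The usual Vickrey--Clarke--Groves (VCG) calculation finishes the proof.

The result, Theorem 3, gives all three guarantees with the same $\delta$ and under the assumptions of \cite{ZWL}: only prices can be misreported, and the ratio is claimed when no queue exceeds its drop threshold. It also allows a cloud to misreport all its prices jointly. We stress that it concerns our mechanism, and not Algorithm 2 of \cite{ZWL} as printed. For that algorithm the statement is false, because its lottery need not exist and its scaling factor depends on the bids.

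Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:alloc} gives the allocation and the two lemmas. Sec.~\ref{sec:auction} adds payments and proves the main theorem. Sec.~\ref{sec:examples} contains the counterexamples, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The auction of \cite{ZWL} follows Lavi and Swamy \cite{LS}, who build on the decomposition of Carr and Vempala \cite{CV}. Kraft {\em et al.}~\cite{KFB}, Elbassioni {\em et al.}~\cite{EMR} and Fadaei \cite{F} remove the ellipsoid method from this framework. Their methods still make repeated calls to an algorithm that certifies the integrality gap for every nonnegative objective. They also still decompose a uniformly scaled LP optimum, which by Example 1 below is not always possible at the factor $1-\delta$. Zhang {\em et al.}~\cite{ZWLL} use smoothed analysis to obtain a near-optimal one-sided VM auction when demands are small relative to capacities.

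The ingredients of our proof have precedents. Archer and Tardos \cite{AT} round a sorted fractional assignment to schedule jobs truthfully on related machines. Rounding all split jobs with one shared random number is due to Archer \cite{A}; see also \cite{L}. Our rounding is a form of his, and Azar {\em et al.}~\cite{AHMRV} develop a related correlated rounding on trees. Nguyen {\em et al.}~\cite{NPV} implement fractional allocations of bundles of size at most $k$ by lotteries that exceed each supply by at most $k-1$. Lemma 1 is an explicit instance of that phenomenon. These works are the closest to ours.

Applying VCG payments \cite{V,Cl,G} to a fixed set of lotteries is the maximal-in-distributional-range principle \cite{DD}. Scaling payments with the realized allocation comes from \cite{LS}. Our contribution is to observe that a fixed capacity reserve, combined with these ideas, already yields the guarantee of \cite{ZWL}. No cited result is used in our proofs.

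\section{Model and Notation}\label{sec:model}

\subsection{The Double Auction Model}

We consider one time slot of the market in \cite{ZWL}. Cloud $i\in\{1,\dots,J\}$ has an integer number $c_i\ge0$ of idle VMs and asks $s_i$ for each. Each job $l$ in a finite set $\mathcal{L}$ needs $g_l\in\{1,\dots,g\}$ VMs in a single cloud and bids $b^l$ for them. Write $v_l=b^l/g_l$. Sizes and capacities are public, and prices are arbitrary real numbers.

For a capacity vector $d\ge0$, let
\[
\Pol(d)=\Big\{x\ge0:\ \sum_i x_i^l\le1\ \forall l,\ \ \sum_l g_lx_i^l\le d_i\ \forall i\Big\}.
\]
The WDP maximizes the surplus
\[
S(x)=\sum_{l,i}g_l\,(v_l-s_i)\,x_i^l
\]
over the integral points of $\Pol(c)$. Its optimum is at most $\LPR=\max_{x\in\Pol(c)}S(x)$.

The buy-bids and sell-bids are divided among {\em agents} by a fixed, public partition. In the definition of truthfulness in \cite{ZWL}, each bid is its own agent. One may instead let each cloud be an agent that owns its sell-bid and all its buy-bids. The declared value of agent $a$ for $x$, and the number of VMs it trades, are
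\begin{align*}
S_a(x)&=\sum_{l\in a}\sum_i b^lx_i^l-\sum_{i\in a}\sum_l s_ig_lx_i^l,\\
n_a(x)&=\sum_{l\in a}\sum_i g_lx_i^l+\sum_{i\in a}\sum_l g_lx_i^l .
\end{align*}
Thus $S=\sum_aS_a$. Let $\widetilde S_a$ be $S_a$ at the agent's true prices. Its utility is $\widetilde S_a(x)$ minus its net payment. (Utilities in \cite{ZWL} carry an immaterial factor $V>0$.)

\subsection{Valuations and the Ratio $\delta$}

The true prices in \cite{ZWL} are as follows. Cloud $i$ has cost $s_i=\beta_i\in[\beta_{min},\beta_{max}]$. A leftover job, already running in cloud $h_l$, has $v_l=\beta_{h_l}-m_l$. Here $m_l\in[m_{min},m_{max}]$ is its nonnegative migration cost per VM, written $\lambda\phi$ in \cite{ZWL}. For a new job, $b^l$ is a weighted queue backlog divided by the Lyapunov parameter $V$.

The {\em no-drop assumption} of \cite[Sec.~V and Appendix B]{ZWL} says that this last value is at most the penalty for dropping the job, and hence at most the largest penalty $\alpha^{max}$. With $g^{min}$ the smallest job size, the constants of \cite{ZWL} are
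\begin{gather*}
C=VJg\Lambda,\qquad \delta=\frac{C}{V\cdot\LPR}\quad(\LPR>0),\\
\Lambda=\max\Big\{\frac{\alpha^{max}}{g^{min}},\ \beta_{max}+m_{max}-m_{min}\Big\}-\beta_{min}.
\end{gather*}

Let $M=\max_{l,i}(v_l-s_i)^+$, where $r^+=\max\{r,0\}$. Under truthful bids and the no-drop assumption, new jobs have $v_l\le\alpha^{max}/g^{min}$ and leftover jobs have $v_l\le\beta_{max}$. Hence
\begin{equation}\label{eq:M}
M\le\Lambda .
\end{equation}
The main theorem uses nothing else about the valuations.

\begin{center}\small
\begin{tabular}{|c|l|}\hline
$g_l$, $g$ & size of job $l$; largest job size\\\hline
$v_l$, $s_i$ & bid per VM of job $l$; ask per VM of cloud $i$\\\hline
$c_i$, $\hat c_i$ & idle VMs in cloud $i$; those not held back\\\hline
$X$, $y$ & random allocation; its expectation\\\hline
$M$ & largest surplus from one VM\\\hline
\end{tabular}
\end{center}

\section{Allocation by Sorting}\label{sec:alloc}

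\begin{algorithm}[h]
\caption{Randomized VM Allocation}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat c_i=(c_i-g+1)^+$ for every cloud $i$.
\STATE Starting at $0$, lay the jobs end to end as intervals $A_l=[t_l,t_l+g_l)$, in nonincreasing order of $v_l$.
\STATE Starting again at $0$, lay the clouds end to end as intervals $B_i=[e_i,e_i+\hat c_i)$, in nondecreasing order of $s_i$.
\STATE Draw one number $u$ uniformly from $[0,1)$.
\STATE Set $X_i^l=1$ if $t_l+ug_l\in B_i$ and $v_l>s_i$. Otherwise set $X_i^l=0$.
\end{algorithmic}
\end{algorithm}

Ties in Algorithm \ref{alg} are broken by index. The point $t_l+ug_l$ is uniform in $A_l$, so $y=\E[X]$ satisfies
\begin{equation}\label{eq:y}
g_l\,y_i^l=\begin{cases}|A_l\cap B_i|&\text{if }v_l>s_i,\\0&\text{otherwise,}\end{cases}
\end{equation}
where $|\cdot|$ denotes length. The $A_l$ are disjoint and so are the $B_i$, which gives $y\in\Pol(\hat c)$.

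\medskip
\noindent\textbf{Lemma 1. [Feasibility]} {\em For every $u$, the allocation $X$ is an integral point of $\Pol(c)$.}

\smallskip
\noindent{\em Proof:} The $B_i$ are disjoint, so each job wins at most once. A cloud with $\hat c_i=0$ receives no job. Suppose $\hat c_i>0$. If job $l$ goes to cloud $i$, then $e_i\le t_l+ug_l<e_i+\hat c_i$, and therefore
\[
t_l\ge e_i-ug,\qquad t_l+g_l<e_i+\hat c_i+(1-u)g .
\]
These bounds do not depend on $l$, and the $A_l$ are disjoint. So the total size sent to cloud $i$ is less than $\hat c_i+g=c_i+1$. Being an integer, it is at most $c_i$. \hfill$\square$

\medskip
Define demand and supply at price $p$ by
\[
D(p)=\sum_{l:\,v_l>p}g_l,\qquad Q_d(p)=\sum_{i:\,s_i\le p}d_i .
\]
The next lemma rests on the familiar fact that the best surplus is the area between the demand and supply curves.

\medskip
\noindent\textbf{Lemma 2. [Surplus]} {\em For every $d\ge0$,
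\begin{equation}\label{eq:area}
\max_{x\in\Pol(d)}S(x)=\int_{\mathbb R}\min\{D(p),Q_d(p)\}\,dp .
\end{equation}
Moreover, $y$ maximizes $S$ over $\Pol(\hat c)$, and $S(y)\ge\LPR-J(g-1)M$.}

\smallskip
\noindent{\em Proof:} The set $\{p:s_i\le p<v_l\}$ has length $(v_l-s_i)^+$. Hence every $x\in\Pol(d)$ satisfies
\begin{align*}
S(x)&\le\int\sum_{l:\,v_l>p}\ \sum_{i:\,s_i\le p}g_lx_i^l\,dp\\
&\le\int\min\{D(p),Q_d(p)\}\,dp .
\end{align*}
Now let $x\in\Pol(d)$ be given by (\ref{eq:y}), with cloud intervals of lengths $d_i$. The first inequality is tight, because $x_i^l=0$ unless $v_l>s_i$. By the sorting, the jobs with $v_l>p$ tile $[0,D(p))$ and the clouds with $s_i\le p$ tile $[0,Q_d(p))$. The double sum is the length of the intersection of these two intervals, so the second inequality is tight too. This proves (\ref{eq:area}) and, with $d=\hat c$, the optimality of $y$.

Replacing $c$ by $\hat c$ lowers the integrand of (\ref{eq:area}) by at most $J(g-1)$. The integrand vanishes unless $\min_is_i\le p<\max_lv_l$, a range of length $M$. The last claim follows. \hfill$\square$

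\section{The Double Auction Mechanism}\label{sec:auction}

\subsection{Payments}

The best surplus without agent $a$, and the marginal contribution of $a$, are
\begin{align*}
W_{-a}&=\max\{S(x):x\in\Pol(\hat c),\ n_a(x)=0\},\\
\pi_a&=S(y)-W_{-a}.
\end{align*}
The number $W_{-a}$ does not depend on the prices of $a$, since $n_a(x)=0$ forces $S_a(x)=0$. By Lemma 2, $\pi_a\ge0$, and $\pi_a=0$ if $n_a(y)=0$.

The auction allocates by Algorithm \ref{alg} and charges agent $a$ the net amount
\begin{equation}\label{eq:pay}
P_a=S_a(X)-\pi_a\,\frac{n_a(X)}{n_a(y)},
\end{equation}
where the last term is $0$ if $n_a(y)=0$. A negative charge is money received. In words, each agent trades at its own declared prices and gets a rebate on every VM it trades. An agent that does not trade neither pays nor receives anything.

\subsection{Properties of the Mechanism}

\noindent\textbf{Definition.} {\em An auction is {\em truthful in expectation} if, whatever the other agents bid, each agent maximizes its expected utility by reporting its true prices. It is {\em individually rational} if a truthful agent has nonnegative utility for all bids of the others and every outcome of the random draw.}

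\medskip
\noindent\textbf{Theorem 3. [Main Theorem]} {\em In the model of Sec.~\ref{sec:model}, with public sizes and capacities, Algorithm \ref{alg} with payments (\ref{eq:pay}) always returns a feasible solution of the WDP and has the following properties.
\begin{enumerate}
\item[(a)] It is truthful in expectation.
\item[(b)] It is individually rational.
\item[(c)] $\E[S(X)]\ge\LPR-J(g-1)M$. In particular, under truthful bids and the no-drop assumption,
\[
\E[S(X)]\ge\LPR-C/V=(1-\delta)\LPR,
\]
that is, the auction is $\frac1{1-\delta}$-approximate.
\item[(d)] It uses one random draw and $O(n^2)$ arithmetic operations, where $n=|\mathcal L|+J$.
\end{enumerate}}

\smallskip
\noindent{\em Proof:} Feasibility is Lemma 1.

(a) Since $S_a$ and $n_a$ are linear, $\E[P_a]=S_a(y)-\pi_a$. The expected utility of $a$ is therefore
\[
\widetilde S_a(y)-S_a(y)+\pi_a=\Big[\widetilde S_a(y)+\sum_{a'\ne a}S_{a'}(y)\Big]-W_{-a}.
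\]
The report of $a$ affects the right side only through $y$, which always lies in the fixed set $\Pol(\hat c)$. When $a$ is truthful, the bracket is the declared surplus $S$, and $y$ maximizes it over that set by Lemma 2.

(b) A truthful agent has utility $\pi_an_a(X)/n_a(y)\ge0$.

(c) We have $\E[S(X)]=S(y)$, so the first bound is Lemma 2. By (\ref{eq:M}), $J(g-1)M\le Jg\Lambda=C/V$.

(d) After sorting, one merge of the two lists gives $X$ and the at most $n$ nonzero entries of $y$. By Lemma 2, the same merge with the bids of $a$ deleted gives $W_{-a}$. There are at most $n$ agents. \hfill$\square$

\medskip
The lottery is finite and explicit. As $u$ varies, $X$ changes only when some point $t_l+ug_l$ reaches the right end of a cloud interval. This happens at no more than $J$ values of $u$, each a fraction with denominator at most $g$. So there are at most $J+1$ outcomes.

The loss $J(g-1)M$ in (c) cannot be reduced in general, even if incentives are ignored. Let all jobs have size $g$, let $v_l-s_i=M$ for all $l,i$, let $c_i\equiv g-1\pmod g$, and let demand exceed supply. The LP uses every VM, while any integral allocation leaves at least $g-1$ idle in each cloud.

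\subsection{One-Shot Cost Minimization}

In \cite{ZWL} the auction serves to minimize a drift-plus-penalty term $\varphi_2$. This is $V$ times the hosting, migration and traffic cost of a placement, minus $V$ times the value of the new jobs it admits. Theorem 1 of \cite{ZWL} claims an additive gap $C$ for that problem. Our proof did not need this bound, but our allocation attains it.

\medskip
\noindent\textbf{Corollary 4.} {\em Assume truthful bids and the no-drop assumption. Let $\varphi_2^*$ be the minimum of $\varphi_2$ over all placements of the jobs in $\mathcal L$, including those that split jobs or reuse VMs vacated by migration. Let $\widetilde\varphi_2^*$ be the minimum when traffic cost is dropped and fractional placements are allowed. The placement given by $X$ satisfies
\[
\E[\varphi_2]\le\widetilde\varphi_2^*+C\le\varphi_2^*+C .
\]
The best of its at most $J+1$ outcomes meets this bound deterministically.}

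\smallskip
The proof is in Appendix \ref{app}.

\section{Two Counterexamples}\label{sec:examples}

We now show why the mechanism had to change. Algorithm 2 of \cite{ZWL} computes an optimum $x^*$ of $S$ over $\Pol(c)$. It then samples a feasible integral allocation with mean $(1-\delta)x^*$. Its expected payments are $1-\delta$ times the fractional VCG payments. Both examples have $J=2$, one job type, no leftover jobs and zero migration costs. Both satisfy the no-drop assumption.

\medskip
\noindent\textbf{Example 1. [The lottery need not exist]} Let $c=(3,97)$ and $\beta_1=\beta_2=\beta_{min}=\beta_{max}=1$. Take at least $50$ jobs of size $2$ and value $b^l=\alpha^{max}=4$. Then $\Lambda=1$, $C/V=4$, $\LPR=100$ and $\delta=0.04$.

Every LP optimum fills cloud $1$, so the lottery must use $0.96\cdot3=2.88$ of its VMs on average. But no integral allocation uses more than $2$. The same obstruction applies to any $\delta<1/3$, even one fixed in advance. Our auction obtains the integral optimum $98$ here.

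\medskip
\noindent\textbf{Example 2. [Lying can pay]} Let $c=(4,4)$, $\beta_1=\beta_{max}=2$ and $\beta_2=\beta_{min}=1$. Take at least $8$ jobs of size $1$ and value $b^l=\alpha^{max}=3$. Then $\Lambda=2$ and $C/V=4$. Here the lottery exists: take an integral LP optimum with probability $1-\delta$, and the empty allocation otherwise.

Whether cloud $1$ asks $2$ or $1$, the fractional auction buys its four VMs and pays it $12$, for a true utility of $4$. The truthful ask $2$ gives $\LPR=12$ and $\delta=1/3$, so its expected utility is $8/3$. The false ask $1$ gives $\LPR=16$ and $\delta=1/4$, so its expected utility rises to $3$.

\section{Conclusions}\label{sec:conclusion}

Indivisible jobs cost this market fewer than $g$ VMs per cloud. Setting those VMs aside before the bids arrive leaves a fractional problem that sorting solves and one random number rounds without loss in expectation. This gives the three guarantees of the main theorem of \cite{ZWL}, in its model and with its $\delta$. As in that theorem, incentives concern a single time slot and budget balance is not claimed. The long-run Lyapunov analysis of \cite{ZWL} is a separate result, which we have not revisited.

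\begin{thebibliography}{99}
\bibitem{ZWL} J.~Zhao, C.~Wu, and Z.~Li, ``Cost minimization in multiple IaaS clouds: A double auction approach,'' arXiv:1308.0841, 2013.
\bibitem{LS} R.~Lavi and C.~Swamy, ``Truthful and near-optimal mechanism design via linear programming,'' {\em J. ACM}, vol.~58, no.~6, 2011.
\bibitem{CV} R.~Carr and S.~Vempala, ``Randomized metarounding,'' {\em Random Structures \& Algorithms}, vol.~20, no.~3, 2002.
\bibitem{KFB} D.~Kraft, S.~Fadaei, and M.~Bichler, ``Fast convex decomposition for truthful social welfare approximation,'' arXiv:1408.2690, 2014.
\bibitem{EMR} K.~Elbassioni, K.~Mehlhorn, and F.~Ramezani, ``Towards more practical linear programming-based techniques for algorithmic mechanism design,'' arXiv:1408.1577, 2014.
\bibitem{F} S.~Fadaei, ``Mechanism design via Dantzig-Wolfe decomposition,'' arXiv:1508.04250, 2015.
\bibitem{ZWLL} X.~Zhang, C.~Wu, Z.~Li, and F.~C.~M. Lau, ``A truthful $(1-\epsilon)$-optimal mechanism for on-demand cloud resource provisioning,'' arXiv:1611.07619, 2016.
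\bibitem{AT} A.~Archer and \'E.~Tardos, ``Truthful mechanisms for one-parameter agents,'' in {\em Proc. IEEE FOCS}, 2001.
\bibitem{A} A.~Archer, ``Mechanisms for discrete optimization with rational agents,'' Ph.D. dissertation, Cornell University, 2004.
\bibitem{L} R.~Lavi, ``Computationally efficient approximation mechanisms,'' in {\em Algorithmic Game Theory}. Cambridge University Press, 2007, ch.~12.
\bibitem{AHMRV} Y.~Azar, M.~Hoefer, I.~Maor, R.~Reiffenh\"auser, and B.~V\"ocking, ``Truthful mechanism design via correlated tree rounding,'' in {\em Proc. ACM EC}, 2015.
\bibitem{NPV} T.~Nguyen, A.~Peivandi, and R.~Vohra, ``Assignment problems with complementarities,'' {\em J. Economic Theory}, vol.~165, pp.~209--241, 2016.
\bibitem{V} W.~Vickrey, ``Counterspeculation, auctions, and competitive sealed tenders,'' {\em J. Finance}, vol.~16, no.~1, 1961.
\bibitem{Cl} E.~H. Clarke, ``Multipart pricing of public goods,'' {\em Public Choice}, vol.~11, 1971.
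\bibitem{G} T.~Groves, ``Incentives in teams,'' {\em Econometrica}, vol.~41, no.~4, 1973.
\bibitem{DD} S.~Dobzinski and S.~Dughmi, ``On the power of randomization in algorithmic mechanism design,'' in {\em Proc. IEEE FOCS}, 2009.
\end{thebibliography}

\appendices
\section{Proof of Corollary 4}\label{app}

Traffic costs are nonnegative, so $\widetilde\varphi_2^*\le\varphi_2^*$.

Given a fractional placement, let $x_i^l$ be the fraction of job $l$ that is newly started in, or migrated to, cloud $i$. Then $\sum_ix_i^l\le1$. The capacity constraint says that arrivals minus departures at cloud $i$ amount to at most $c_i$ VMs. Let $R=\sum_{l\text{ leftover}}g_l\beta_{h_l}$ be the cost of changing nothing. Starting one VM of job $l$ in cloud $i$, or migrating one there, changes cost minus value by $\beta_i-v_l$. So the objective without traffic is $V(R-S(x))$.

We claim that $S(x)\le\LPR$, although $x$ need not lie in $\Pol(c)$. Write $S(x)=\int F(p)\,dp$, where
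\[
F(p)=\sum_{l,i}g_lx_i^l\big(\mathbf 1[\beta_i\le p]-\mathbf 1[v_l\le p]\big).
\]
The term in parentheses is at most $\mathbf 1[v_l>p]$, so $F(p)\le D(p)$. A leftover job has $v_l\le\beta_{h_l}$, so $\mathbf 1[v_l\le p]\ge\mathbf 1[\beta_{h_l}\le p]$. Hence $F(p)$ is also at most the arrivals minus the departures at the clouds with $\beta_i\le p$, which is at most $Q_c(p)$. The claim follows from (\ref{eq:area}), and thus $\widetilde\varphi_2^*\ge V(R-\LPR)$.

Now place the winning jobs as $X$ prescribes, and keep the other leftover jobs where they are. This is feasible by Lemma 1. No leftover job wins its own host, since $v_l\le\beta_{h_l}$. No job is split, so there is no traffic cost. By Theorem 3(c),
\begin{align*}
\E[\varphi_2]&=V\big(R-\E[S(X)]\big)\\
&\le V(R-\LPR)+C\le\widetilde\varphi_2^*+C .\qquad\square
\end{align*}

In \cite{ZWL}, each cloud bids for as many new jobs as possible, but only of its type with the highest value per VM. If each cloud's bids for these jobs total at least $\sum_ic_i$ VMs, the corollary also holds against placements that may admit any number of new jobs of any type. Indeed, for $p$ below the highest value per VM of a new job, $F(p)\le Q_c(p)\le D(p)$. For all other $p$, new jobs add nothing positive to $F(p)$, so both bounds on $F(p)$ still hold.

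\end{document}
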